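# Among Convex Penalties, Only Quadratics Admit a 1+ε Bound for Divide-and-Conquer Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized least squares when n samples are split among m machines and a driver averages the local solutions. For ridge regression, Wang (2019) showed that the prediction error of this divide-and-conquer (DC) method is at most 1+ε times the in-sample risk of the full-data solution. A single sample size suffices for all true models, noise levels, and regularization parameters.

We show that a convex penalty admits such a bound, for all m, ε, and feature second moments, if and only if it is quadratic. The impossibility holds under Gaussian noise, even if the workers may run arbitrary estimators before averaging. Under Gaussian noise we also study the best factor that can replace 1+ε as the local sample size grows. It is at most m for every convex penalty. It is exactly m for every norm and for the elastic net, and one worker alone attains this factor. For the bridge penalty $\|w\|_p^p$ with $1<p<2$ and isotropic features, it is of order $m^{2/p-1}$.

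## Introduction

We consider linear regression with a feature matrix $X\in\mathbb R^{n\times d}$ and responses $y=Xw_0+\xi$, where $w_0$ is unknown and $\xi$ is noise. Given a convex penalty $\psi$ and a parameter $\gamma>0$, regularized empirical risk minimization (ERM) computes
$$w_{\rm erm}=\operatorname*{argmin}_w\ \tfrac1{2n}\|Xw-y\|^2+\gamma\psi(w).\tag{1}$$
Ridge regression, the LASSO, and the elastic net are the standard examples.

When the samples are stored on m machines, the divide-and-conquer (DC) method solves (1) on each machine and averages the results (Zhang, Duchi, and Wainwright 2013). For the ridge penalty, Wang (2019) proved that with high probability
$$P_{\rm dc}\le(1+\epsilon)R_{\rm erm},\tag{2}$$
where $P_{\rm dc}$ is the prediction error of the average and $R_{\rm erm}$ is the in-sample risk of (1). The sample size needed for (2) does not depend on $w_0$ or on the noise level, and it is bounded uniformly in $\gamma$. Thus DC tracks the ERM on every instance, which is a stronger guarantee than matching a minimax rate.

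### Main Results

Wang (2019) mentions all three penalties and chooses ridge for its simplicity. We ask: *to which penalties can (2) be extended?*

A failure of the plain DC method would not settle this, because the workers could retune or debias their estimators. We therefore allow arbitrary local estimators and keep only the final average. The *price of averaging* $\rho_m$ is the best factor that can then replace $1+\epsilon$ in (2), under Gaussian noise, in the limit of many samples per machine. We show that $\rho_m\le 1$ for all m and all feature second moments exactly when $\psi$ is quadratic.

### Our Contributions

First, we characterize the convex penalties that satisfy (2). No smoothness is assumed, and hard constraints are allowed.

Second, we quantify the failure. The price is at most m, with equality for all norms and the elastic net. For isotropic features and finite, even, separable penalties, we characterize when the price is bounded in m. For bridge penalties we find its order.

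Third, we show that the factor m persists in minimax risk over k-sparse vectors. This holds for nearly isotropic blocks when $d/k\to\infty$ and $\log m=o(\log(d/k))$.

### Paper Organization

The next section fixes the notation and the model. We then state the results and discuss earlier work. Two sections of analysis follow, one on the characterization and one on the size of the price.

## Notation and Model Assumptions

Table 1 collects the recurring symbols.

**Table 1: Recurring notation.**

| Notation | Definition |
|---|---|
| $m$, $s=n/m$ | number of machines, local sample size |
| $M$ | second moment of a test feature vector |
| $M_i$, $\widehat M$ | empirical second moment of block $i$, of all samples |
| $\eta$, $\kappa=\frac{1+\eta}{1-\eta}$ | imbalance of the blocks |
| $\Pi(X)$, $\rho_m$ | price of averaging, and its limit |

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $g$ for a standard Gaussian vector.

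A *penalty* is a proper closed convex function $\psi:\mathbb R^d\to(-\infty,\infty]$. It is *quadratic* if it is a polynomial of degree at most two on an affine subspace and $+\infty$ elsewhere. It is *coercive* if $\psi(w)\to\infty$ as $\|w\|\to\infty$.

The proximal map is $\operatorname{prox}_\psi(z)=\operatorname{argmin}_w\frac12\|w-z\|^2+\psi(w)$. We use three standard facts about it (Brezis 1973):

- $z-\operatorname{prox}_\psi(z)\in\partial\psi(\operatorname{prox}_\psi(z))$.
- Both $\operatorname{prox}_\psi$ and $z\mapsto z-\operatorname{prox}_\psi(z)$ are 1-Lipschitz.
- As $\gamma\to0$, $\operatorname{prox}_{\gamma\psi}$ converges pointwise to the projection onto the closure of the domain of $\psi$.

### Model Assumptions

We assume $\xi\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $M\succ0$. With expectations over the noise, the prediction error of an estimator $\hat w$ and the in-sample risk of the ERM are
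$$P(\hat w)=\mathbb E\,(\hat w-w_0)^TM(\hat w-w_0),\qquad R_{\rm erm}=\tfrac1n\mathbb E\|X(w_{\rm erm}-w_0)\|^2 .$$

Machine $i$ holds $s$ samples $(X_{[i]},y_{[i]})$. Put $M_i=X_{[i]}^TX_{[i]}/s$ and $\widehat M=X^TX/n$. For $0\le\eta<1$, the partitioned design is *$\eta$-balanced* if
$$(1-\eta)M\preceq M_i\preceq(1+\eta)M\quad\text{for all }i.$$

Suppose the features are i.i.d. with second moment $M$ and $x^TM^{-1}x\le\tau d$, as in Wang (2019). Theorem 7 of that paper, applied to each block, gives $\eta$-balance with probability $1-\delta$ once $s\ge C\tau d\,\eta^{-2}\log(2md/\delta)$. A lower bound for all $\eta$-balanced designs therefore cannot be avoided by collecting more samples.

## Main Results and Comparisons

### Divide-and-Conquer Methods for Penalized Regression

An *averaging method* is an estimator
$$\hat w=\frac1m\sum_{i=1}^m u_i(y_{[i]}),$$
where the $u_i$ are measurable maps that may depend on $\psi,\gamma,\sigma,M$, and the whole matrix $X$. Plain DC takes $u_i=\operatorname{argmin}_w\frac1{2s}\|X_{[i]}w-y_{[i]}\|^2+\gamma\psi(w)$. Retuned penalties, debiasing, and matrix weights computed from $X$ are also covered. Randomizing the $u_i$ does not help, by Jensen's inequality.

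**Definition 1 (Price of Averaging).** $\Pi(X)$ is the infimum of all $\rho$ with the following property. For every $\gamma,\sigma>0$, some averaging method satisfies $P(\hat w)\le\rho R_{\rm erm}$ for all $w_0\in\mathbb R^d$.

Lemma 2 shows that, for fixed $d$, $\Pi(X)$ tends to a limit $\rho_m=\rho_m(\psi,M)$ as $\eta\to0$.

### Summary of Main Results

Table 2 summarizes the bounds on $\rho_m$. Its first two rows are our main result.

**Table 2: The price of averaging.**

| Penalty | Second moment | Price | Theorem |
|---|---|---|---|
| quadratic | every $M$ | $\rho_m\le1$ | 7 |
| not quadratic | some $M$; every $M$ if coercive | $\liminf_m\rho_m>1$ | 7 |
| any | every $M$ | $\rho_m\le m$ | 10 |
| norm or elastic net | every $M$ | $\rho_m=m$ for $m\ge2$ | 10 |
| $\sum_j\phi(w_j)$ with $\phi$ finite, even, $\phi(0)=0$ | $I$ | bounded in $m$ iff $\phi(x)/x^2$ is nondecreasing on $x>0$ up to a constant factor | 12 |
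| $\sum_j\lvert w_j\rvert^p$, $1<p<2$ | $I$ | $\Theta_p(m^{2/p-1})$ | 12 |

The hard instances behind the table have $\sigma^2$ proportional to $n$, which (2) allows. For homogeneous penalties such as the LASSO, rescaling $w_0$ and $\gamma$ turns them into instances with $\sigma=1$.

The proof that $\rho_m=m$ uses an instance on which $R_{\rm erm}$ is extremely small. Theorem 11 obtains the same factor for the LASSO with its usual tuning, in worst-case risk over sparse vectors. Finally, Proposition 13 shows that one round of communication is enough for every penalty if the driver applies the penalty after averaging.

### Related Works

The analyses of Wang, Gittens, and Mahoney (2018), Wang (2019), and Dobriban and Sheng (2020) concern ridge regression. Lecoiu, Mukherjee, and Sur (2026) optimize over local spectral shrinkage rules. All of these estimators are linear in the responses.

The closest negative result is due to Shamir, Srebro, and Zhang (2014). They construct a regularized loss for which averaging the local ERM solutions is no better in order than using one machine. Rosenblatt and Nadler (2016) compute the second-order loss from averaging M-estimators. Banerjee, Durot, and Sen (2019) show that averaging can worsen the maximal risk in isotonic regression. These works fix the local estimator. Liu and Ihler (2014) allow any rule for combining local maximum likelihood estimators and bound the loss by statistical curvature. We treat the complementary case, with free local estimators and a linear combination, and we classify all convex penalties.

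For the LASSO, Lee et al. (2017) and Battey et al. (2018) debias locally, average, and then threshold. Theorem 11 shows that some nonlinear step at the driver is necessary. It is related to the bias-variance trade-off that Derumigny and Schmidt-Hieber (2023) proved for a single estimator of a sparse mean. Our statement gives the leading constant for averages.

Our tools are classical. A distributed Gaussian mean model appears in Szabó and van Zanten (2019). Lemma 3 applies the bound of Bhattacharyya (1946). The link between Bayes risk and Fisher information goes back to Brown (1971) and Bickel (1981). Lemma 8 is a truncated constrained risk inequality in the style of Brown and Low (1996), and Lemma 9 uses the bound of Chapman and Robbins (1951). The condition in Theorem 12 parallels the quadratic convexity of Donoho, Liu, and MacGibbon (1990).

## Analysis of the 1+ε Bound

This section proves Theorem 7. We show that an average of many local estimators with bounded risk has a nearly affine mean. We then show that a non-quadratic ERM beats every affine estimator under a suitable prior.

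### Reduction to Gaussian Means

The substitution $w\mapsto M^{1/2}w$ lets us assume $M=I$. We call this *whitening* and keep the name $\psi$ for the transformed penalty.

In the *ideal model* with parameters $\gamma,t>0$, worker $i$ observes an independent $z_i\sim N(w,mtI)$. Averaging methods have the form $\frac1m\sum_iu_i(z_i)$, the loss is squared Euclidean distance, and the benchmark is
$$r(w)=\mathbb E\|\operatorname{prox}_{\gamma\psi}(w+\sqrt t\,g)-w\|^2 .$$
We define $\rho_m$ as in Definition 1, with $(\gamma,t)$ in place of $(\gamma,\sigma)$ and $r$ in place of $R_{\rm erm}$.

**Lemma 1.** *Let $F$ be a penalty and $A\succ0$. Put $\Delta_A(\zeta)=\operatorname{argmin}_\Delta\frac12\Delta^TA\Delta-\zeta^T\Delta+F(\Delta)$. For every $\zeta$,*
$$\|\Delta_A-\Delta_I\|\le\|I-A\|\,\|\Delta_A\|.$$
*In particular, $\|\Delta_A\|\le K\|\Delta_I\|$ if $I/K\preceq A\preceq I$, and $\|\Delta_I\|\le K\|\Delta_A\|$ if $I\preceq A\preceq KI$.*

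*Proof.* We have $\zeta-A\Delta_A\in\partial F(\Delta_A)$ and $\zeta-\Delta_I\in\partial F(\Delta_I)$. Monotonicity of $\partial F$ gives $\|\Delta_A-\Delta_I\|^2\le\langle(I-A)\Delta_A,\Delta_A-\Delta_I\rangle$. The claims follow from the Cauchy–Schwarz and triangle inequalities. □

We also use a pointwise comparison of Gaussian densities:
$$0\prec\Sigma\preceq\Sigma'\preceq K\Sigma\quad\Longrightarrow\quad N(0,\Sigma)\le K^{d/2}N(0,\Sigma').\tag{3}$$

**Lemma 2.** *Every $\eta$-balanced design satisfies $\kappa^{-3-d/2}\rho_m\le\Pi(X)\le\kappa^{3+d/2}\rho_m$.*

*Proof.* Take $F=\gamma\psi(w+\cdot)$, so that $r(w)=\mathbb E\|\Delta_I(\sqrt t\,g)\|^2$. For $c>0$, pair the ideal instance $(\gamma,t)$ with the regression instance that has parameter $c\gamma$ and noise variance $\sigma^2=cnt$. In that instance, with $w_0=w$,
$$w_{\rm erm}-w=\Delta_A(\zeta),\qquad A=\widehat M/c,\qquad\zeta\sim N(0,tA).\tag{4}$$
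The least squares estimate from block $i$ has law $N(w,cmtM_i^{-1})$. Its residual vector is independent of it and has a law that does not depend on $w$.

First let $c=1+\eta$. Then $I/\kappa\preceq A\preceq I$, so Lemma 1 and (3) give $R_{\rm erm}\le\kappa^{3+d/2}r(w)$. Also $cmtM_i^{-1}\succeq mtI$. An ideal worker can therefore simulate $y_{[i]}$ by adding noise to $z_i$ and drawing a residual. Every averaging method for regression thus gives an ideal one with no larger risk. This proves the left inequality.

Now let $c=1-\eta$. Then $I\preceq A\preceq\kappa I$, and the same tools give
$$r(w)\le\kappa^{3+d/2}R_{\rm erm}.\tag{5}$$
Since $cmtM_i^{-1}\preceq mtI$, a regression worker can simulate $z_i$. This proves the right inequality. □

### Analysis via Bias-Variance Decomposition

In the ideal model, averaging a method over all permutations of the workers does not increase its risk. We may therefore assume $u_1=\dots=u_m=u$. With $\mu(w)=\mathbb E_wu(z_1)$, the risk is
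$$\mathcal R(w)=\|\mu(w)-w\|^2+\tfrac1m\mathbb E_w\|u-\mu(w)\|^2 .\tag{6}$$
In particular, $\mathbb E_w\|u-w\|^2\le m\mathcal R(w)$.

**Lemma 3.** *If $\mathcal R$ is finite everywhere, then $\mu$ is smooth and*
$$\mathcal R(w)\ge\|\mu(w)-w\|^2+t\|\nabla\mu(w)\|_F^2+\tfrac{mt^2}{2}\|\nabla^2\mu(w)\|_F^2 .$$

*Proof.* Let $v=mt$ and $z_1=w+\sqrt v\,g$. Differentiating the Gaussian density gives
$$\partial_j\mu=v^{-1/2}\,\mathbb E[ug_j],\qquad\partial_j\partial_k\mu=v^{-1}\,\mathbb E[u(g_jg_k-1_{j=k})].$$
The functions $1$, $g_j$, $(g_j^2-1)/\sqrt2$, and $g_jg_k$ for $j<k$ are orthonormal. By Bessel's inequality, $\mathbb E\|u-\mu\|^2\ge v\|\nabla\mu\|_F^2+\frac{v^2}2\|\nabla^2\mu\|_F^2$. Substitute this into (6). □

Let $\pi$ be a compactly supported prior with covariance $C$. The least Bayes risk of an affine estimator $a$, applied to $w+\sqrt t\,g$, is
$$\ell=\min_{a\text{ affine}}\int\big(\|a(w)-w\|^2+t\|\nabla a\|_F^2\big)\,d\pi=t\operatorname{tr}\big(C(C+tI)^{-1}\big).$$
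If $C\succ0$, then
$$\ell\ge dt-t^2\operatorname{tr}C^{-1}.\tag{7}$$
We call $(\gamma,t,\pi)$ a *witness* if $\int r\,d\pi<\ell$.

**Lemma 4.** *If a witness exists, then $\liminf_{m\to\infty}\rho_m>1$.*

*Proof.* Suppose $\rho_m<\rho<\infty$ for infinitely many $m$. For each such $m$, take a method with $\mathcal R\le\rho r$ at the parameters of the witness. The function $r$ is continuous, so it is bounded on a ball $B$ containing the support of $\pi$. Lemma 3 gives $\|\nabla^2\mu\|_F=O(m^{-1/2})$ uniformly on $B$.

Let $a$ be the first-order Taylor polynomial of $\mu$ at the center of $B$. Both $a-\mu$ and $\nabla a-\nabla\mu$ are $O(m^{-1/2})$ on $B$. Lemma 3 and the triangle inequality in $L^2(\pi)$ give
$$\sqrt\ell\le\Big(\rho\int r\,d\pi\Big)^{1/2}+O(m^{-1/2}).$$
Hence every such $\rho$ is at least $\ell/\int r\,d\pi$, which exceeds one. □

### Analysis via Bayes Risk

The ERM is the posterior mode under a prior proportional to $e^{-\gamma\psi/t}$. This suggests looking for a witness at small noise with $\gamma/t$ fixed.

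**Lemma 5.** *Let $\psi$ be finite, let $\beta>0$, and let $\pi$ be a compactly supported Lipschitz density. With $\gamma=\beta t$ and $t\to0$,*
$$\int r\,d\pi=dt-t^2G+o(t^2),\qquad G=-\int\big(2\beta\langle\nabla\psi,\nabla\pi\rangle+\beta^2\|\nabla\psi\|^2\pi\big).$$
*Consequently, a witness exists if $G>\operatorname{tr}C^{-1}$.*

*Proof.* Put $h_t(z)=(z-\operatorname{prox}_{\beta t\psi}(z))/t$, so that $h_t(z)\in\beta\,\partial\psi(z-th_t(z))$. Monotonicity gives $\|h_t(z)\|\le\beta\|b\|$ for every $b\in\partial\psi(z)$. Thus $h_t$ is locally bounded, uniformly in $t$. It converges to $\beta\nabla\psi$ wherever $\psi$ is differentiable, which is almost everywhere.

The error of the ERM is $\sqrt t\,g-th_t(w+\sqrt t\,g)$. Let $p_t=\pi*N(0,tI)$. Differentiating the Gaussian kernel gives
$$\int\mathbb E\langle g,h_t(w+\sqrt t\,g)\rangle\,d\pi=-\sqrt t\int\langle h_t,\nabla p_t\rangle.$$
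Therefore
$$\int r\,d\pi=dt+t^2\int\big(2\langle h_t,\nabla p_t\rangle+\|h_t\|^2p_t\big).$$

Fix a ball containing the unit neighborhood of the support of $\pi$. Since $p_t\to\pi$ and $\nabla p_t\to\nabla\pi$ in $L^1$, the integral over this ball tends to $-G$. Outside the ball, $\|h_t(z)\|\le\|h_t(0)\|+\|z\|/t$, while $p_t$ and $\|\nabla p_t\|$ are $O(t^{-d/2}e^{-\operatorname{dist}(z,\operatorname{supp}\pi)^2/(2t)})$. That part tends to zero. The last claim follows from (7). □

**Lemma 6.** *If $\psi$ is not quadratic, then a witness exists for some $M$. If $\psi$ is also coercive, then a witness exists for every $M$.*

*Proof.* The proximal map depends only on the projection of its argument onto the affine hull of the domain. A witness for the restriction of $\psi$ to this hull is therefore a witness for $\psi$. Moreover, every inner product on the directions of the hull comes from some $M$. So we may assume that the domain has nonempty interior and $d\ge1$. Only the last of the following cases restricts $M$.

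*Case 1: the domain is not $\mathbb R^d$.* Its closure $D$ has a boundary point $w_*$ with an outer unit normal $\nu$. For $w\in D$, the projection error $\Delta=\operatorname{proj}_D(w+\zeta)-w$ satisfies $\|\Delta\|^2\le\langle\zeta,\Delta\rangle$. Hence projection has risk at most $dt$ on $D$.

At $w_*$ we also have $\langle\nu,\Delta\rangle\le0$, so $\|\Delta\|\le\|\zeta-\langle\nu,\zeta\rangle_+\nu\|$. The risk there is at most $(d-\frac12)t$.

Let $\pi$ be uniform on $d+1$ affinely independent points of $D$, one of them $w_*$. The Bayes risk of projection is at most $dt-t/(2d+2)$. By (7), this is below $\ell$ for small $t$. Fix such a $t$. Dominated convergence as $\gamma\to0$ gives a witness.

*Case 2: $\psi$ is finite and coercive.* Add a constant so that $e^{-\psi}$ is a probability density. Let $\bar w$ and $C_\infty$ be its mean and covariance, and put $J=\int\|\nabla\psi\|^2e^{-\psi}$. If $J<\infty$, integration by parts gives
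$$J-\operatorname{tr}C_\infty^{-1}=\int\|\nabla\psi(w)-C_\infty^{-1}(w-\bar w)\|^2e^{-\psi}.$$
The right side is positive because $\psi$ is not quadratic. So $J>\operatorname{tr}C_\infty^{-1}$, whether or not $J$ is finite.

Take $\beta=1$, $\chi(w)=\min\{1,(N+1-\|w\|)_+\}$, and $\pi=\chi^2e^{-\psi}/Z$, where $Z$ normalizes. Then
$$ZG=\int\big(\|\chi\nabla\psi-2\nabla\chi\|^2-4\|\nabla\chi\|^2\big)e^{-\psi}\ \ge\int_{\|w\|<N}\|\nabla\psi\|^2e^{-\psi}-4\int_{\|w\|>N}e^{-\psi}.$$
As $N\to\infty$, the right side tends to $J$, while $Z\to1$ and $C\to C_\infty$. Thus $G>\operatorname{tr}C^{-1}$ for large $N$, and Lemma 5 applies.

*Case 3: $\psi$ is finite and not coercive.* A function that is a polynomial of degree at most two on every line is such a polynomial on $\mathbb R^d$. We can therefore choose affine coordinates $(x,x')\in\mathbb R\times\mathbb R^{d-1}$ in which $\phi=\psi(\cdot,0)$ is not quadratic. We first find $\beta>0$ and a compactly supported Lipschitz density $q$ with
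$$-\int\big(2\beta\phi'q'+\beta^2\phi'^2q\big)>1/\operatorname{Var}(q).\tag{8}$$

If $\phi$ is coercive, Case 2 provides them. Otherwise $\phi$ is monotone, say nondecreasing. Choose a smooth compactly supported density $q_0$ with $c=\int q_0\,d\phi'>0$. Let $H$ bound $\phi'$ on $(-\infty,\max\operatorname{supp}q_0]$, and put $q=\frac12(q_0+q_0(\cdot+N))$ for $N>0$. The left side of (8) is at least $\beta c-\beta^2H^2$, which is positive for $\beta=c/(2H^2)$. The right side tends to zero as $N\to\infty$. This proves (8).

As $x'\to0$, the derivatives of the convex functions $\psi(\cdot,x')$ converge to $\phi'$ almost everywhere and locally boundedly. Hence (8) also holds for $\psi(\cdot,x')$ when $x'$ is small. Let $\pi(x,x')=q(x)\tilde q(x')$, where $\tilde q$ is a smooth density supported on a small ball of such $x'$.

Take $M=\operatorname{diag}(1,\Lambda I_{d-1})$. After whitening, $G-\operatorname{tr}C^{-1}$ is the sum of a fixed positive contribution from $x$ and an $O(1/\Lambda)$ contribution from $x'$. It is positive for large $\Lambda$, and Lemma 5 applies. □

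### Main Theorem

Part (a) below is essentially the bound of Wang (2019). We include a short proof that covers all quadratic penalties.

**Theorem 7 (Characterization).**

*(a) If $\psi$ is quadratic and the design is $\eta$-balanced with $\eta<1/3$, then plain DC satisfies*
$$P_{\rm dc}\le\Big(\frac{1+\eta}{1-3\eta}\Big)^2R_{\rm erm}\quad\text{for all }\gamma,\sigma,w_0.$$

*(b) If $\psi$ is not quadratic, there are $M\succ0$, $\epsilon_0,\eta_0>0$, and $m_0$ with the following property. For every $m\ge m_0$ and every $\eta_0$-balanced design, of any size, there are $\gamma,\sigma>0$ such that every averaging method has*
$$P(\hat w)>(1+\epsilon_0)R_{\rm erm}\quad\text{for some }w_0 .$$
*If $\psi$ is coercive, this holds for every $M\succ0$, with constants depending on $\psi$ and $M$.*

*Proof.* Part (b) follows from Lemmas 6, 4, and 2.

For (a), whiten by $\widehat M$ instead of $M$. The block moments become matrices $A_i$ with $I/\kappa\preceq A_i\preceq\kappa I$, so $\|I-A_i\|\le\kappa-1<1$.

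Since $F=\gamma\psi(w_0+\cdot)$ is quadratic, $\Delta_A(\zeta)=\Delta_A(0)+L_A\zeta$ for a matrix $L_A$. Here $L_A\zeta$ is the minimizer in Lemma 1 when $F$ is replaced by its degree-two part, restricted to the directions of its domain. Applying the lemma to both penalties gives
$$\|\Delta_{A_i}(0)\|\le\frac{\|\Delta_I(0)\|}{2-\kappa},\qquad\|L_{A_i}\|_F\le\frac{\|L_I\|_F}{2-\kappa}.$$

With $t=\sigma^2/n$, we have $R_{\rm erm}=\|\Delta_I(0)\|^2+t\|L_I\|_F^2$. The local errors are $\Delta_{A_i}(\zeta_i)$, where the $\zeta_i$ are independent and centered with covariance $mtA_i$. The in-sample risk of DC is therefore at most $\kappa(2-\kappa)^{-2}R_{\rm erm}$. Passing to the prediction error costs at most another factor $\kappa$, and $\kappa/(2-\kappa)=(1+\eta)/(1-3\eta)$. □

## Analysis of the Price of Averaging

This section determines how large the price can be. Theorems 10–12 are its main results.

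### Analysis via Two-Point Bounds

The first lemma says that a statistic that is very small at one parameter cannot have a sizable mean at a nearby one, unless its second moment there is large.

**Lemma 8.** *Let $\mathbb E$ and $\mathbb E'$ denote expectation under $N(w,vI)$ and $N(w',vI)$, with $\|w'-w\|=a>0$. For every real statistic $U$ and every $b>0$,*
$$(\mathbb E'U)^2\le2e^{(a^2+2ab)/(2v)}\,\mathbb EU^2+2e^{-b^2/(2v)}\,\mathbb E'U^2 .$$

*Proof.* Let $\nu=(w'-w)/a$ and $B=\{z:\langle z-w,\nu\rangle\le a+b\}$. On $B$ the likelihood ratio is at most $e^{(a^2+2ab)/(2v)}$. The complement has probability at most $e^{-b^2/(2v)}$ under $w'$. Split $\mathbb E'U$ over these two sets and apply Cauchy–Schwarz to each part. □

Call $\psi(w)=\sum_j\phi(w_j)$ *even separable* if $\phi$ is finite, even, and convex with $\phi(0)=0$. For such a penalty and $M=I$, write $f=\operatorname{prox}_{\gamma\phi}$ and $h(w)=w-f(w)$. Let $r_1$ be the scalar ERM risk, so that $r(w)=\sum_jr_1(w_j)$.

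**Lemma 9.** *Let $\psi$ be even separable and $M=I$. For all $\gamma,t>0$ and $w\ge0$,*
$$\tfrac17\max\{f(\sqrt t),\,h(w),\,\min(w,\sqrt t)\}^2\le r_1(w)\le2t+2h(w)^2,\tag{9}$$
$$\rho_m\ge\frac{t}{4\big(r_1(0)+r_1(\sqrt{mt})/m\big)}.\tag{10}$$

*Proof.* The function $f$ is odd, nondecreasing, and 1-Lipschitz. The Lipschitz property gives the upper bound in (9). The event $g\le-1$ has probability above $1/7$, and on it the error is at least $w-f(w-\sqrt t)$ in absolute value. This quantity is at least each of the three terms in the maximum.

For (10), put $W=\sqrt{mt}$. Take $w\in\mathbb R^d$ with $w_j=0$, and obtain $w'$ by changing that coordinate to $W$. The $\chi^2$-divergence between the two local laws is $e-1$, so
$$|\mu_j(w')-\mu_j(w)|^2\le(e-1)\operatorname{Var}_w(u_j).$$
Let $\mathcal R_j$ be the risk in coordinate $j$. By (6) and Cauchy–Schwarz,
$$W\le\sqrt{\mathcal R_j(w')}+\sqrt{em\,\mathcal R_j(w)},\qquad\text{so}\qquad t\le(1+e)\big(\mathcal R_j(w)+\mathcal R_j(w')/m\big).$$
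Now integrate $\mathcal R\le\rho r$ against the prior whose coordinates independently equal $W$ with probability $1/(m+1)$ and zero otherwise. Since $1+e<4$, this gives (10). □

We also use the bounds of Donoho and Johnstone (1994). Soft thresholding an observation from $N(w,v)$ at level $\lambda$ has risk at most
$$\min\{v+\lambda^2,\ ve^{-\lambda^2/(2v)}+w^2\}.\tag{11}$$

### Main Theorems

**Theorem 10 (Exact Price).** *For every penalty and every $M\succ0$, $\rho_m\le m$, and a single worker attains this factor in the ideal model. Suppose that $\psi$ is finite near a point $w_*$ and that $0$ lies in the interior of $\partial\psi(w_*)$. Then $\rho_m=m$ for all $m\ge2$. This includes every norm and the elastic net.*

*Proof.* Let one worker compute $\operatorname{prox}_{\sqrt m\gamma\psi}(z_1)$. Write $z_1=w+\sqrt m\,\zeta$ with $\zeta\sim N(0,tI)$. With $F=\gamma\psi(w+\cdot)$, its error is $\Delta_{I/\sqrt m}(\zeta)$. By Lemma 1, its risk is at most $m\,r(w)$.

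For the lower bound, assume $w_*=0$ and $\psi(0)=0$. The set $\mathcal K=\partial\psi(0)$ is compact and convex. Let $\lambda\nu$, with $\|\nu\|=1$ and $\lambda>0$, be a boundary point nearest to the origin. A supporting hyperplane there also supports the ball of radius $\lambda$, so its normal is $\nu$. Hence $\operatorname{proj}_{\mathcal K}(a\nu)=\lambda\nu$ for $a\ge\lambda$.

Suppose that a factor $\rho\in[1,m)$ is attainable. Choose $a\in(\sqrt\rho\,\lambda,\sqrt m\,\lambda)$ and $b>0$ with $a^2+2ab<m\lambda^2$.

Measure all vectors in units of $\gamma$. The ERM becomes the proximal map $f_\gamma$ of $\psi(\gamma\,\cdot)/\gamma$, which vanishes on $\mathcal K$. As $\gamma\to0$, this function converges locally uniformly to the support function of $\mathcal K$. Therefore $f_\gamma(a\nu)\to(a-\lambda)\nu$. Fix $\gamma$ so small that $\sqrt\rho\,\|f_\gamma(a\nu)-a\nu\|<a$.

Now let $t\to0$ in these units. Then $r(a\nu)\to\|f_\gamma(a\nu)-a\nu\|^2$ and
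$$r(0)\le\mathbb E(\sqrt t\|g\|-\lambda)_+^2\le e^{-(\lambda^2-o(1))/(2t)}.$$
For each $t$, take a method with $\mathcal R\le\rho r$, and put $U=\langle u,\nu\rangle$. By (6),
$$\mathbb E_0U^2\le m\rho\,r(0),\qquad\mathbb E_{a\nu}U^2=O(1),\qquad\mathbb E_{a\nu}U\ge a-\sqrt{\rho\,r(a\nu)} .$$
The last bound has a positive limit. But Lemma 8 with $v=mt$ gives $\mathbb E_{a\nu}U\to0$, a contradiction. □

The next theorem shows the same loss in worst-case risk. Here $d$ grows, and $\eta$ may tend to zero arbitrarily slowly.

**Theorem 11 (Sparse Regression).** *Let $M=I$ and $L=\log(d/k)$. Consider $\eta$-balanced designs with $\eta\to0$, $L\to\infty$, and $\log m=o(L)$. The LASSO with $\gamma=\sigma\sqrt{2(1+\eta)L/n}$ and every averaging method $\hat w$ satisfy*
$$\sup_{\|w_0\|_0\le k}R_{\rm erm}\le(2+o(1))\frac{\sigma^2kL}{n},\qquad\sup_{\|w_0\|_0\le k}P(\hat w)\ge(2-o(1))\frac{m\,\sigma^2kL}{n}.$$

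*Proof.* Use (4) with $c=1+\eta$ and $t=\sigma^2/(cn)$. Then $\Delta_I(\zeta)$ is the error of soft thresholding at $\sqrt{2tL}$, and each coordinate of $\zeta$ has variance at most $t$. By Lemma 1 and (11), $R_{\rm erm}\le c\kappa^2kt(2L+2)$. This is the first claim.

For the second claim, the simulation in Lemma 2 lets us work in the ideal model. Put $v=mt$, and let $\mathcal R^*$ be the maximal risk over $k$-sparse vectors. We may assume $\mathcal R^*\le2vkL$. Fix $\theta\in(0,1)$, and set $a^2=2(1-\theta)vL$ and $b=\theta a/2$.

Draw a uniform $k$-subset $S$ of the coordinates and a uniform $j\in S$. Put $w'=a1_S$ and $w=a1_{S\setminus\{j\}}$. Given $w$, the index $j$ is uniform on its $d-k+1$ zero coordinates. Averaging over $(S,j)$ and using (6),
$$\operatorname{avg}\mathbb E_wu_j^2\le\frac{m\mathcal R^*}{d-k+1}=O(mvLe^{-L}),\qquad\operatorname{avg}\mathbb E_{w'}u_j^2\le2a^2+\frac{2m\mathcal R^*}k=O(mvL).$$
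The two exponents in Lemma 8 are $(1-\theta^2)L$ and $-\theta^2(1-\theta)L/4$. Therefore
$$\operatorname{avg}\mu_j(w')^2=O\big(mvL\,e^{-\theta^2(1-\theta)L/4}\big)=o(a^2).$$
It follows that $\mathcal R^*\ge k\operatorname{avg}(\mu_j(w')-a)^2\ge(1-o(1))ka^2$. Let $\theta\to0$. □

We next ask which penalties allow a constant-factor bound.

**Theorem 12 (Separable Penalties).** *Let $M=I$ and let $\psi$ be even separable.*

*(a) $\sup_m\rho_m<\infty$ if and only if there is $K\ge1$ such that*
$$\phi(x)/x^2\le K\phi(y)/y^2\quad\text{for all }0<x<y.\tag{12}$$

*(b) If $\phi(x)=|x|^p/p$ with $1<p<2$, then $c_pm^{2/p-1}\le\rho_m\le C_pm^{2/p-1}$, where $c_p,C_p>0$ depend only on $p$.*

*Proof.* (a) Assume (12). We treat each coordinate separately, and by symmetry we take $w\ge0$. If $f(\sqrt t)\ge\sqrt t/2$, then the rule $u(z)=z$ has risk $t\le28r_1(w)$ by (9).

Otherwise, the subgradient inequality at $f(\sqrt t)$ gives $\gamma\phi(\sqrt t)\ge h(\sqrt t)^2\ge t/4$. By (12), $\gamma\phi(x)\ge x^2/(4K)$ for $x\ge\sqrt t$. For $w\ge2\sqrt t$, either $h(w)\ge w/2$, or $f(w)>w/2$ and
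$$h(w)\ge\gamma\phi(f(w))/f(w)\ge w/(8K).$$
For $w\le2\sqrt t$, we have $\min(w,\sqrt t)\ge w/2$. By (9), the rule $u=0$ has risk $w^2\le448K^2r_1(w)$.

Conversely, suppose (12) fails for every $K$. Given $K\ge1$, take a violating pair $x<y$. Then $\phi(x)>0$, and convexity gives $y>Kx$. Choose
$$\gamma=\sqrt K\,x^2/\phi(x),\qquad t=\sqrt K\,x^2,\qquad m=\lfloor y^2/t\rfloor\ge\lfloor K^{3/2}\rfloor .$$
We have $|f(z)|\le x$ whenever $|z|\le\gamma\phi(x)/x=\sqrt K\,x$. Hence
$$r_1(0)\le x^2+t\,\mathbb E[g^2;\,g^2>\sqrt K]\le4t/\sqrt K.$$
The definition of the proximal map gives $h(\sqrt{mt})^2\le2\gamma\phi(y)\le4mt/\sqrt K$. Now (9) and (10) yield $\rho_m\ge c\sqrt K$ for an absolute $c>0$. So the price is unbounded.

(b) By homogeneity, take $t=1$. Put $m_p=m^{2/p-1}$ and $\gamma_*=m_p^{(p-1)/2}$. For $w\ge0$ we have $f(w)+\gamma f(w)^{p-1}=w$. Thus $f(w)\le(w/\gamma)^{1/(p-1)}$ and $h(w)\le\gamma w^{p-1}$. At $\gamma=\gamma_*$ these give $r_1(0)\le C_p/m_p$ and $r_1(\sqrt m)/m\le4/m_p$. The lower bound follows from (10).

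For the upper bound, the same equation gives
$$f(1)^2\ge c_p\max(\gamma,\gamma_*)^{-2/(p-1)},\qquad h(w)\ge\tfrac12\min(w,\gamma w^{p-1}).$$
If $\gamma\le\gamma_*$, the rule $u(z)=z$ has risk $1\le C_pm_pr_1(w)$ by (9).

Otherwise put $b=\gamma/\gamma_*>1$, and let each worker soft threshold at $\lambda=\sqrt m\,b^{1/(2-p)}$. The bias is at most $\min(w,\lambda)$ in absolute value. By (6) and (11), the risk is at most $e^{-\lambda^2/(2m)}+3\min(w,\lambda)^2$. The first term satisfies
$$e^{-\lambda^2/(2m)}\le C_pb^{-2/(p-1)}\le C_p'm_pf(1)^2.$$
Since $\lambda^{2-p}=\gamma\sqrt{m_p}$, we also have $\min(w,\lambda)\le2\sqrt{m_p}\,h(w)$. Apply (9). □

For the penalties $\|w\|_p^p$ with $p\ge1$ and $M=I$, a constant-factor bound valid for all $m$ thus exists exactly when $p\ge2$. A $1+\epsilon$ bound exists exactly when $p=2$.

Finally, the loss disappears if the penalty is applied after averaging, in the order used by Lee et al. (2017) for the LASSO.

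**Proposition 13.** *Let the design be $\eta$-balanced, and let $\bar z$ be the average of the local unpenalized least squares estimates. Let the first machine compute*
$$\hat w=\operatorname*{argmin}_w\ \tfrac12(w-\bar z)^TM_1(w-\bar z)+\kappa\gamma\psi(w).$$
*Then $P(\hat w)\le\kappa^{2d+5}R_{\rm erm}$ for every penalty and all $\gamma,\sigma,w_0$.*

*Proof.* Whiten, and consider the ideal instance with parameter $\gamma/(1-\eta)$ and $t=\sigma^2/((1-\eta)n)$. Then $\hat w-w_0=\Delta_A(\zeta)$, where $A=M_1/(1+\eta)$ and $\zeta=A(\bar z-w_0)$. We have $I/\kappa\preceq A\preceq I$ and $t\kappa^{-3}I\preceq\operatorname{Cov}\zeta\preceq tI$. Lemma 1 and (3) give $P(\hat w)\le\kappa^{2+3d/2}r(w_0)$. Apply (5). □

## Conclusions and Future Work

The $1+\epsilon$ bound for divide-and-conquer ridge regression extends to all quadratic penalties and to no other convex penalty, whatever the workers compute before averaging. Under Gaussian noise, the best limiting factor for the LASSO and the elastic net is exactly m.

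Two questions remain. The threshold $m_0$ in Theorem 7 depends on the penalty, and we do not know whether two machines always suffice for a failure. Also, Proposition 13 gives a $1+\epsilon$ bound when $\eta$ is of order $\epsilon/d$, which corresponds to $n=\tilde O(m\tau d^3/\epsilon^2)$ samples. It is open whether a nonlinear driver, receiving $O(d)$ numbers from each worker, can handle all convex penalties with a sample size linear in $d$.

## References

Banerjee, M.; Durot, C.; and Sen, B. 2019. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics* 47(2).

Battey, H.; Fan, J.; Liu, H.; Lu, J.; and Zhu, Z. 2018. Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics* 46(3).

Bhattacharyya, A. 1946. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

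Bickel, P. J. 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9(6).

Brezis, H. 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Brown, L. D. 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42(3).

Brown, L. D., and Low, M. G. 1996. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24(6).

Chapman, D. G., and Robbins, H. 1951. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22(4).

Derumigny, A., and Schmidt-Hieber, J. 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51(4).

Dobriban, E., and Sheng, Y. 2020. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *Journal of Machine Learning Research* 21.

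Donoho, D. L., and Johnstone, I. M. 1994. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81(3).

Donoho, D. L.; Liu, R. C.; and MacGibbon, B. 1990. Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18(3).

Lecoiu, R.; Mukherjee, D.; and Sur, P. 2026. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Lee, J. D.; Liu, Q.; Sun, Y.; and Taylor, J. E. 2017. Communication-efficient sparse regression. *Journal of Machine Learning Research* 18.

Liu, Q., and Ihler, A. 2014. Distributed estimation, information loss and exponential families. In *NIPS*.

Rosenblatt, J. D., and Nadler, B. 2016. On the optimality of averaging in distributed statistical learning. *Information and Inference* 5(4).

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

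Szabó, B., and van Zanten, H. 2019. An asymptotic analysis of distributed nonparametric methods. *Journal of Machine Learning Research* 20.

Wang, S. 2019. A sharper generalization bound for divide-and-conquer ridge regression. In *AAAI*.

Wang, S.; Gittens, A.; and Mahoney, M. W. 2018. Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *Journal of Machine Learning Research* 18.

Zhang, Y.; Duchi, J. C.; and Wainwright, M. J. 2013. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* 14.
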